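# How Much Ill-Posedness Can Adaptive Instrument Design Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a treatment can be encouraged but not assigned, an experimenter can adapt the choice of encouragement as data arrive. We determine how much this helps in nonparametric instrumental variable regression when compliance is unknown and has no structure across instruments. Suppose the response function has smoothness $s\ge 3/4$, the default instrument policy has degree of ill-posedness $\beta$, and reweighting it toward rare, strong instruments would give degree $\alpha<\beta$. We prove that, up to logarithmic factors, the minimax mean-squared error over all adaptive experiments is

$$
n^{-2s/(2s+2\alpha^\ast+1)},\qquad \alpha^\ast=\max\{\alpha,\ \beta-s-\tfrac14\}.
$$

Adaptation therefore removes $s+1/4$ degrees of ill-posedness, or as many as an oracle could if that is fewer, and no design does better. Static designs remove none. A polynomial-time procedure attains the rate without knowing $\alpha$ or $\beta$. It also returns a confidence ball that stays valid however weak the instruments are.

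## 1 Introduction

A platform that wants to learn how time spent studying affects test scores cannot set anyone's study time. It can send messages, and a language model can supply as many different messages as it wants. Most will barely change behavior, and the platform does not know which ones will. Every user spent on finding out is a user who could have received a message already known to work.

Chandak et al. (2024) formulated this problem of adaptive instrument design for nonlinear instrumental variable (IV) estimators. Their algorithm, DIA, follows an estimated gradient of the mean-squared error (MSE). Their theory concerns the gradient and policy-value estimates, and does not bound the error of the completed experiment. In their simulations, the benefit of adapting first grows and then shrinks as instruments are added. This leaves basic questions open. Can adaptation change the rate of convergence? When can it match an experimenter who knows the compliance of every instrument? What is the best possible error when it cannot? We answer these through two results.

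**1. A procedure that competes with an unknown good policy.** Suppose some policy $\pi$ has ill-posedness $\tau$ on the first $r$ basis functions, and importance ratio at most $\rho$ with respect to the default policy. Under a standard stability condition on $\pi$, our procedure reaches MSE $r^{-2s}$ with

$$
\underbrace{\tau^2r^{2s+1}}_{\text{estimation}}\;+\;\underbrace{\rho\,\tau^2\sqrt r}_{\text{search}} \tag{1}
$$

samples, up to logarithms. The first term is the cost when $\pi$ is known. A static design can need $\rho$ times that amount. The procedure fits no model of how compliance varies across instruments.

**2. Matching lower bounds.** Both terms in (1) are necessary when $\tau$ and $\rho$ grow polynomially in $r$. This gives the minimax exponent in the abstract, with a phase transition at $\rho=r^{2s+1/2}$. For example, take $s=\alpha=1$ and $\beta=3$. Static designs cannot beat $n^{-2/9}$, the optimal adaptive design attains $n^{-4/13}$, and the oracle attains $n^{-2/5}$.

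The closest earlier work is by Singh (2022), who bounds minimax rates for indirect active learning without confounding and names the IV case as unstudied. Zhao et al. (2024) treat adaptive encouragement in a linear model, and Oprescu et al. (2025) treat a binary instrument and treatment. To our knowledge, no minimax rate was known for nonparametric IV regression with adaptively chosen instruments. Appendix A discusses related work and the origins of the techniques we use.

## 2 Background and Problem Setup

Let $\mathcal Z$ be a set of instruments and $\mu$ a default policy on $\mathcal Z$ from which we can sample. Assigning $z$ to a new unit produces an independent draw of a treatment and an outcome, $(A,Y)\in[0,1]^D\times\mathbb R$. The *first stage* is the unknown law of $A$ given $z$. Write $Th(z)=\mathbb E_z[h(A)]$ and $\|Th\|_\pi^2=\int (Th)^2\,d\pi$. An unlabelled norm is the Lebesgue $L^2$ norm of a function, the Euclidean norm of a vector, or the operator norm of a matrix. We omit covariates.

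Call the integers $r_\ell=2^{D\ell}$, $\ell\ge0$, *resolutions*. For $\ell\ge1$, let $I_\ell=\{j:r_{\ell-1}<j\le r_\ell\}$. Fix an orthonormal basis $\varphi_1\equiv1,\varphi_2,\dots$ such that, for some $C_\varphi\ge1$,

$$
\sup_a\sum_{j\in I_\ell}|\varphi_j(a)|\le C_\varphi\sqrt{r_\ell}. \tag{2}
$$

Periodized Daubechies wavelets have this property. Write $h_j=\langle h,\varphi_j\rangle$.

**Assumption 1.** There is a function $f$ such that, for a constant $\kappa\ge1$ and every $z$:

- **(a) Validity:** $U=Y-f(A)$ satisfies $\mathbb E_z[U]=0$ and $\mathbb E_z[U^2]\le\kappa$.
- **(b) Bounded density:** the density of $A$ given $z$ is at most $\kappa$.
- **(c) Smoothness:** $\sum_j j^{2s}f_j^2\le1$.

The residual $U$ may be confounded with $A$. For regular wavelets, (c) is a Sobolev ball of order $sD$. All exponents below are normalized by $D$ in this way.

**Definition 1.** A policy $\pi$ is *$(\tau,\rho)$-good at resolution $r$* if:

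- **(a) Reachability:** $\pi\le\rho\mu$.
- **(b) Relevance:** $\|h\|\le\tau\|Th\|_\pi$ for all $h\in\operatorname{span}(\varphi_1,\dots,\varphi_r)$.
- **(c) Stability:** $\tau^2\|Th\|_\pi^2\le\kappa\sum_{j>r}(r/j)^{(2-2s)_+}h_j^2$ for all $h$ orthogonal to that span.

Part (b) bounds the sieve measure of ill-posedness of Blundell et al. (2007). Taking $h=1$ shows that $\tau\ge1$. For $s\ge1$, part (c) is the usual stability condition. For $s\ge3/4$, both parts follow, with $\tau\asymp r^\alpha$, from the link condition $\|Th\|_\pi^2\asymp\sum_jj^{-2\alpha}h_j^2$ with $\alpha\ge1/4$ (Chen and Reiss, 2011). Instruments outside the support of $\pi$ are restricted only by Assumption 1.

**Problem Statement:** Take $\mathcal Z=[0,1]$ with $\mu$ uniform, and let $\beta>\alpha>1/2$. Let $\mathcal P$ be the class of instances that satisfy Assumption 1 and have, at every resolution $r$, a $(\tau,\rho)$-good policy with

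$$
\tau\le\kappa r^\alpha,\qquad \rho\le\kappa r^{2(\beta-\alpha)}.
$$

The default policy then has ill-posedness at most $\tau\sqrt\rho=O(r^\beta)$. Requiring $\alpha>1/2$ excludes only a boundary case, since Bessel's inequality and Assumption 1(b) force $\tau^2\ge r/\kappa$. We seek

$$
\mathcal L_n=\inf_{\text{design},\,\hat f}\ \sup_{\mathcal P}\ \mathbb E\|\hat f-f\|^2
$$

for three kinds of randomized design on $n$ units. A *static* design chooses all instruments before seeing data, with repeats allowed. An *adaptive* design chooses each instrument using all earlier data. An *oracle* design is adaptive and also knows the first stage.

## 3 Approach

Let $s\ge3/4$, $L=\log n$ and $J=n^4$. Call a resolution $r$ *eligible* if

$$
\sigma^2:=\frac{n}{L^9r^{2s+1}}\ge1.
$$

For such $r$, set $w_j=\min\{1,(r/j)^s\}$ and define

$$
\Phi(a)=(w_j\varphi_j(a))_{j\le J},\qquad \theta=(f_j/w_j)_{j\le J},\qquad \gamma_z=\sigma\,\mathbb E_z[\Phi(A)].
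$$

Up to a negligible truncation error, instrument $z$ measures $\gamma_z^\top\theta$. Let $P$ project onto the first $r$ coordinates, and let $Q=I-P$. We want instruments whose vectors $\gamma_z$ allow us to recover $P\theta$. There are two obstacles.

- **Challenge 1:** A strong instrument need not be useful. It may repeat directions that are already covered. It may also mix a new direction with high-frequency components of $f$, which creates bias.
- **Challenge 2:** Estimating $\gamma_z$ for every candidate is too expensive. Candidates must be discarded long before their vectors are known, and we do not know how strong the useful ones are.

### 3.1 A Potential for Uncovered Directions

We run a separate search for each $k\in\{1,2,4,\dots,r\}$. Search $k$ must cover all but fewer than $k$ of the $r$ directions. Searches with small $k$ give noisier measurements, but they will be used for only a few directions. Set

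$$
H=\sqrt{rk},\qquad N=\lceil r^2/H\rceil,\qquad p=\log_2(4r),\qquad B=12800(1+\kappa),
$$

and let $Q_N$ project onto the coordinates $j>N$. The search maintains a matrix $V$, initially $P+8\kappa Q$. Regard $G=PV^{-1}P$ as an operator on the range of $P$, and define

$$
\Psi=\operatorname{tr}G^p,\qquad X=\frac{V^{-1}PG^{p-1}PV^{-1}}{\Psi},\qquad W=BHX+V^{-1}.
$$

The potential $\Psi$ is a soft count of the uncovered directions. Candidates are judged by the quadratic forms

$$
x(v)=v^\top Xv,\quad y(v)=v^\top V^{-1}v,\quad q(v)=\|Q_Nv\|^2,\quad S(v)=v^\top Wv=BHx(v)+y(v).
$$

We keep an instrument when its score $S$ is large relative to $H+q$. Such an instrument either lowers $\Psi$ or substantially improves the coverage of the first $N$ coordinates. Neither can happen too often.

### 3.2 Randomized Screening

A quadratic form in $\gamma_z$ is much cheaper to estimate than $\gamma_z$ itself. This is the source of the $\sqrt r$ in (1). To handle unknown strengths, we randomize the number of units spent on each candidate. Set

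$$
\Delta=12\kappa(B+1)\sigma^2\sqrt r,\qquad M=\Big\lceil\frac{n}{L^4N}\Big\rceil,\qquad K=\lceil(B+6)NL\rceil.
$$

> **Search$(r,k)$.** Start from $V=P+8\kappa Q$. While $\Psi>k/4$, perform a *trial*:
>
> 1. Draw $z\sim\mu$. Independently draw $m\in\{1,\dots,\lceil\Delta/\sqrt r\rceil\}$ with $\Pr(m\ge j)=1/j$ on this range.
> 2. Assign $z$ to $2m$ units, and let $v,v'$ be the averages of $\sigma\Phi(A)$ over the two halves. Compute $v^\top Wv'$ and $v^\top Q_Nv'$. Do this $2\lceil20L\rceil+1$ times, and let $\hat S$ and $\hat q$ be the two medians.
> 3. If $\hat S\ge48H+96\hat q+97\Delta/m$, *keep* $z$. Assign it to $M$ new units, let $\hat\gamma$ be their average of $\sigma\Phi(A)$, and replace $V$ by $V+\hat\gamma\hat\gamma^\top/H$.
>
> The search *finishes* when $\Psi\le k/4$. It is abandoned if it would use more than $n/L^2$ units or keep more than $K$ instruments.

### 3.3 SIA: Screening Instruments Adaptively

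SIA runs Search$(r,k)$ for every eligible $r$ and every $k\in\{1,2,4,\dots,r\}$. Let $\hat r$ be the largest resolution at which all searches finish. If there is none, SIA returns $\hat r=1$ and $\hat f=0$.

Otherwise, take $r=\hat r$, and use the subscript $k$ for the final values in search $k$. Let $\hat\Gamma_k$ have rows $\hat\gamma^\top/\sqrt H$, so that $V_k=P+8\kappa Q+\hat\Gamma_k^\top\hat\Gamma_k$. Let $\mathcal S_k$ be the span of the eigenvectors of $G_k$ with eigenvalue at most $4^{-1/p}$. Put

$$
\mathcal T_k=\mathcal S_1\cap\mathcal S_2\cap\mathcal S_4\cap\dots\cap\mathcal S_k,\qquad \mathcal T_{2r}=\{0\},
$$

and let $\Pi_k$ be the orthogonal projection onto $\mathcal T_k\cap\mathcal T_{2k}^\perp$. Define

$$
R_k=\Pi_k(P-G_k)^{+}PV_k^{-1}\hat\Gamma_k^\top,
$$

where $(P-G_k)^+$ denotes the inverse on $\mathcal S_k$, extended by zero.

Finally, assign each instrument kept at this resolution to $M$ fresh units. Let the rows of $\tilde\Gamma_k$ and the entries of $\tilde Y_k$ be the new averages of $\sigma\Phi(A)^\top/\sqrt H$ and $\sigma Y/\sqrt H$. Solve

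$$
\Big(\sum_kR_k\tilde\Gamma_k\Big)\hat\theta=\sum_kR_k\tilde Y_k,\qquad \hat\theta\in\operatorname{range}(P), \tag{3}
$$

taking $\hat\theta=0$ if the system is singular. The output $\hat f$ is the projection of $\sum_{j\le r}\hat\theta_j\varphi_j$ onto the unit ball of $L^2$.

## 4 Theory

We state the results here and prove them in Appendices B–D. Constants $c,C$, and the meaning of "large $n$", depend only on $s$, $\kappa$ and the basis. In Theorem 2 they may also depend on $\alpha$ and $\beta$.

**Theorem 1 (Guarantee for SIA).** *Let $s\ge3/4$, and let Assumption 1 hold on any $(\mathcal Z,\mu)$. For large $n$, SIA uses at most $n$ units and has the following properties.*

*(i) Whatever the first stage, $\Pr\big(\|\hat f-f\|^2\le CL^3\hat r^{-2s}\big)\ge1-CL^{-5}$.*

*(ii) Suppose some policy is $(\tau,\rho)$-good at resolution $r$, and*

$$
n\ge L^9\tau^2\big(r^{2s+1}+\rho\sqrt r\big). \tag{4}
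$$

*Then $\Pr(\hat r\ge r)\ge1-n^{-2}$ and $\mathbb E\|\hat f-f\|^2\le CL^3r^{-2s}$.*

SIA does not use $r$, $\tau$ or $\rho$, so (ii) holds for all good policies at once. If $\mathcal Z$ is finite and $\mu$ is uniform, we may always take $\rho=|\mathcal Z|$. The search term is then dominated by the estimation term whenever $|\mathcal Z|\le r^{2s+1/2}$.

**Theorem 2 (Minimax rates).** *Let $s\ge3/4$ and $\beta>\alpha>1/2$, and let $\kappa$ exceed a constant depending on $\alpha$, $\beta$ and the basis. Write $\psi_n(t)=n^{-2s/(2s+2t+1)}$ and $\alpha^\ast=\max\{\alpha,\beta-s-1/4\}$. For large $n$,*

$$
cL^{-3/2}\,\psi_n(\alpha^\ast)\le\mathcal L_n^{\rm adaptive}\le CL^{12}\,\psi_n(\alpha^\ast),
$$

*and SIA attains the upper bound. Moreover,*

$$
c\,\psi_n(\alpha)\le\mathcal L_n^{\rm oracle}\le CL^{12}\,\psi_n(\alpha),\qquad \mathcal L_n^{\rm static}\ge c\,\psi_n(\beta).
$$

*The three lower bounds hold for every $s>0$.*

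The rate $\psi_n(\beta)$ is the classical rate for nonparametric IV regression (Hall and Horowitz, 2005; Chen and Reiss, 2011). Adaptation improves on it by a power of $n$ for every $\beta>\alpha$. It attains the oracle's exponent if and only if $\beta-\alpha\le s+1/4$. Beyond that point the rate is $n^{-4s/(4\beta+1)}$, which does not involve $\alpha$. Making the good instruments stronger and proportionally rarer then brings no further gain.

Now fix $\alpha$ and increase $\beta$, so that good instruments become rarer. The exponent of $n$ in the ratio $\psi_n(\alpha^\ast)/\psi_n(\beta)$ falls from zero until $\beta=\alpha+s+1/4$, and then rises back toward zero. This is a minimax counterpart of the U-shaped curve in the simulations of Chandak et al. (2024).

## 5 Conclusion

With unknown, unstructured compliance, adaptive instrument design can remove up to $s+1/4$ degrees of ill-posedness. The limit comes from the cost of locating about $r$ useful instruments, each of which must be recognized by an $r$-dimensional test.

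Several limitations remain. The bounds differ by logarithmic factors, and the upper bound requires a known $s\ge3/4$. SIA is fully sequential, and its constants were chosen for the proof rather than for practice. The lower bounds concern the conditional mean restriction in Assumption 1. Faster rates may be possible under full independence of $U$ and $Z$, or if compliance varies smoothly with the instrument. Continuous covariates are also left open.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- E. Ailer, J. Hartford, and N. Kilbertus. Sequential underspecified instrument selection for cause-effect estimation. *ICML*, 2023.
- E. Ailer, N. Dern, J. Hartford, and N. Kilbertus. Targeted sequential indirect experiment design. *NeurIPS*, 2024.
- Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.
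- J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- R. Blundell, X. Chen, and D. Kristensen. Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica*, 2007.
- Y. Chandak, S. Shankar, V. Syrgkanis, and E. Brunskill. Adaptive instrument design for indirect experiments. *ICLR*, 2024. arXiv:2312.02438.
- K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.
- X. Chen and M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.
- S. Gupta, Z. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.
- P. Hall and J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics*, 2005.
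- S. Han, S. Lane, and S. Sokullu. Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.
- M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Annals of Statistics*, 2008.
- K. Jamieson, D. Haas, and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037, 2016.
- Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. *FOCS*, 2015.
- L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
- M. Oprescu, B. Cho, and N. Kallus. Efficient adaptive experimentation with noncompliance. arXiv:2505.17468, 2025.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
- S. Singh. Nonparametric indirect active learning. arXiv:2206.01454, 2022.
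- J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 2011.
- L. van der Laan, N. Kallus, and A. Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
- Y. Zhao, K.-S. Jun, T. Fiez, and L. Jain. Adaptive experimentation when you can't experiment. arXiv:2406.10738, 2024.

# Appendix

## A Extended Discussion on Related Work

Zhao et al. (2024) identify the best treatment in a linear model with an invertible $d\times d$ first stage. Oprescu et al. (2025) attain the semiparametric efficiency bound for an average treatment effect by adapting the propensity of a binary instrument. Gupta et al. (2024) allocate samples among data sources to estimate a finite-dimensional target. Ailer et al. (2023, 2024) choose sequences of indirect experiments when the effect is underidentified. None of these works gives a minimax rate for estimating a response function.

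For passive data, Hoffmann and Reiss (2008) study inverse problems with a noisy operator. Van der Laan et al. (2025) study functionals under many weak instruments, and Han et al. (2026) give rates when the whole operator weakens with $n$. In these settings the analyst cannot select the instruments.

Our search problem is a vector-valued relative of the most biased coin problem (Chandrasekaran and Karp, 2014; Jamieson et al., 2016). Here, however, whether a candidate is useful depends on the candidates already kept.

Several tools are borrowed. Spreading effort over unknown scales goes back to Levin (1987). Trace-power potentials and their analysis by the Lieb–Thirring inequality come from spectral sparsification (Allen-Zhu et al., 2015; Lee and Sun, 2015). Counting updates with a determinant is standard in linear bandits (Abbasi-Yadkori et al., 2011). Equation (3) uses sample splitting in the spirit of Angrist and Krueger (1995). The random-sign densities in Appendix D are of the kind used for uniformity testing (Paninski, 2008).

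We use the following two published inequalities.

- **Lieb–Thirring** (Bhatia, 1997, Chapter IX). For positive semidefinite $G,F$ and an integer $p\ge1$, $\operatorname{tr}(G^{1/2}FG^{1/2})^p\le\operatorname{tr}(G^pF^p)$.
- **Matrix Freedman** (Tropp, 2011, Corollary 1.3). Let $D_t$ be a finite sequence of $d_1\times d_2$ martingale differences with $\|D_t\|\le b$. Suppose $\|\sum_t\mathbb E_{t-1}D_tD_t^\top\|$ and $\|\sum_t\mathbb E_{t-1}D_t^\top D_t\|$ are at most $v$ almost surely. Then $\Pr(\|\sum_tD_t\|\ge u)\le(d_1+d_2)\exp\{-u^2/(2v+2bu/3)\}$.

## B Guarantees for the Search Procedure

Fix an eligible $r$ and a value of $k$, and let $n$ be large. Put $\Omega=\operatorname{diag}(w_j^2)$. The definitions give

$$
\sqrt r\le H\le r\le N\le\frac{2r^2}{H}\le 2r^{3/2},\qquad \frac{\sigma^2}{M}\le\frac{N}{r^{2s+1}L^5},\qquad M\ge L. \tag{5}
$$

**Lemma 1 (Features).** *We have $\|\Phi(a)\|^2\le Cr$, $\mathbb E_z[\Phi\Phi^\top]\preceq\kappa\Omega\preceq\kappa I$, $\|\Omega\|_F^2\le2r$, $\|Q\theta\|\le r^{-s}$, and $\|f-\theta^\top\Phi\|_\infty\le C/n$.*

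*Proof.* By (2), $\sum_{j\in I_\ell}\varphi_j^2\le Cr_\ell$. Summing over levels gives the first claim, because $2s>1$. It also gives $\sum_{j>J}j^{-2s}\varphi_j^2\le CJ^{1-2s}\le Cn^{-2}$, and the last claim follows by Cauchy–Schwarz. The second claim follows from Assumption 1(b). The third is $\sum_j w_j^4\le r+r/(4s-1)$. The fourth follows from Assumption 1(c). ∎

Let $V_{>N}$ be the principal block of $V$ on the coordinates $j>N$, and let $\mathcal D(V)=\det V/\det V_{>N}$.

**Lemma 2 (One update).** *Suppose $V\succeq P+8\kappa Q$ and $\Psi>k/4$. Let $V'=V+vv^\top/H$ have potential $\Psi'$. Then:*

*(a) $\|X\|\le1$, $\|X\|_F\le2/\sqrt k$, $\operatorname{tr}(XP)\ge1/2$, and $\operatorname{tr}(XQ)\le1/(8\kappa)$.*

*(b) $\Psi'\le\Psi\big(1-\frac{x(v)}{H+y(v)}\big)$.*

*(c) $1\le\mathcal D(V)\le\|V\|^N$ and $\mathcal D(V')\ge\mathcal D(V)\max\big\{1,\frac{H+y(v)}{H+q(v)}\big\}$.*

*Proof.* (a) Since $V\succeq I$, the eigenvalues of $G$ lie in $(0,1]$. The nonzero eigenvalues of $X$ are those of

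$$
\Psi^{-1}G^{(p-1)/2}PV^{-2}PG^{(p-1)/2}\preceq G^p/\Psi.
$$

Hence $\|X\|\le\operatorname{tr}X\le1$ and $\|X\|_F^2\le\operatorname{tr}(G^{2p})/\Psi^2\le1/\Psi\le4/k$. By the power mean inequality,

$$
\operatorname{tr}(XP)=\frac{\operatorname{tr}G^{p+1}}{\Psi}\ge(\Psi/r)^{1/p}\ge(4r)^{-1/p}=\tfrac12.
$$

Finally, $8\kappa\operatorname{tr}(XQ)\le\operatorname{tr}(XV)=1$.

(b) Let $u=G^{-1/2}PV^{-1}v/\sqrt{H+y(v)}$. The Sherman–Morrison formula gives $G'=G^{1/2}(I-uu^\top)G^{1/2}$. As $G'\succ0$, we have $0\prec I-uu^\top\preceq I$, so $(I-uu^\top)^p\preceq I-uu^\top$. Lieb–Thirring gives $\Psi'\le\Psi-u^\top G^pu$, which is the claim.

(c) The quantity $\mathcal D(V)$ is the determinant of an $N\times N$ Schur complement. That complement is monotone in $V$ and lies between $I$ and $\|V\|I$. The update multiplies $\det V$ by $1+y(v)/H$. It multiplies $\det V_{>N}$ by at most $1+q(v)/H$, since $V_{>N}\succeq I$. ∎

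From now on, $x,y,q,S$ without arguments are evaluated at $\gamma_z$. Call a trial *accurate* if

$$
|\hat S-S|\le S/2+\Delta/m\qquad\text{and}\qquad|\hat q-q|\le q/2+\Delta/m.
$$

**Lemma 3 (Screening).** *In every trial, $S\le\Delta$. Given the past, $z$ and $m$, the trial is accurate with probability at least $1-2n^{-5}$. In an accurate trial:*

*(a) if $z$ is kept, then $S\ge32(H+q)$;*

*(b) if $S\ge800(H+q)$ and $m\ge800\Delta/S$, then $z$ is kept.*

*Proof.* Lemmas 1 and 2(a) give

$$
\|\Omega^{1/2}W\Omega^{1/2}\|_F\le BH\|X\|_F+\|\Omega\|_F\le2(B+1)\sqrt r=\frac{\Delta}{6\kappa\sigma^2}.
$$

The same bound holds with $Q_N$ in place of $W$. Since $\gamma_z\gamma_z^\top\preceq\kappa\sigma^2\Omega$, it follows that $S\le\Delta$.

The averages $v,v'$ are independent, with mean $\gamma_z$ and covariance $\Sigma_m\preceq\kappa\sigma^2\Omega/m$. Thus $d:=\|W^{1/2}\Sigma_mW^{1/2}\|_F\le\Delta/(6m)$. The statistic $v^\top Wv'$ has mean $S$ and variance

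$$
2\gamma_z^\top W\Sigma_mW\gamma_z+\operatorname{tr}\big[(W\Sigma_m)^2\big]\le2Sd+d^2.
$$

By Chebyshev's inequality, with probability at least $3/4$ its error is at most $2\sqrt{2Sd}+2d\le S/2+6d$. By Hoeffding's inequality, the median violates this bound with probability at most $n^{-5}$. The same argument applies to $\hat q$.

In an accurate trial, keeping $z$ implies $3S/2+\Delta/m\ge48H+48q+\Delta/m$, which is (a). Conversely, $z$ is kept whenever $S/2\ge144(H+q)+194\Delta/m$, which gives (b). ∎

Let $\Gamma_k$ be the matrix whose rows are the true vectors $\gamma_z^\top/\sqrt H$ of the kept instruments.

**Lemma 4 (Measurement errors).** *(a) Given the past, each measurement in step 3 satisfies $\|\hat\gamma-\gamma_z\|^2\le1/(2B)$ with probability at least $1-n^{-5}$.*

*(b) Except with probability $2n^{-5}$, each of $\|\hat\Gamma_k-\Gamma_k\|^2$ and $\|\tilde\Gamma_k-\Gamma_k\|^2$, when defined, is at most $Ck^{-3/2}L^{-3}$.*

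*Proof.* Arrange at most $K'$ successive errors $\hat\gamma-\gamma_z$ as the rows of a $K'\times J$ matrix, padding with zeros. This matrix is a sum of martingale differences, one for each unit. Each difference places $(\sigma/M)(\Phi(A)-\mathbb E_z\Phi)^\top$ in a predictable row. By Lemma 1, matrix Freedman applies with $b=C\sigma\sqrt r/M$ and $v=C\sigma^2(r+K')/M$. Since $M\ge L$, with probability at least $1-n^{-5}$ the squared norm is at most $C\sigma^2(r+K')L/M$.

For $K'=1$, (5) bounds this by $CNr^{-2s}L^{-4}\le CL^{-4}$, which proves (a). For $K'=K$, divide by $H$ to obtain

$$
\|\hat\Gamma_k-\Gamma_k\|^2\le\frac{CN^2}{Hr^{2s+1}L^3}\le Cr^{3/2-2s}k^{-3/2}L^{-3}\le Ck^{-3/2}L^{-3}.
$$

Both steps use $s\ge3/4$. The proof for $\tilde\Gamma_k$ is the same. ∎

**Proposition 1.** *Under the hypotheses of Theorem 1(ii), $r$ is eligible, and each Search$(r,k)$ finishes with probability at least $1-n^{-3}$.*

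*Proof.* Condition (4) gives $\sigma\ge\tau\ge1$, so $r$ is eligible. We analyze the search with its two abandonment rules removed, and then show that neither would have been triggered. The proof has three parts.

**(Part I) Expected progress.** Let $\pi$ be the good policy, and set

$$
\nu=(\tau/\sigma)^2\pi,\qquad \Sigma=\int\gamma_z\gamma_z^\top\,d\nu.
$$

Then $\nu$ has mass at most one, and $\mu\ge\sigma^2\nu/(\rho\tau^2)$. Also $u^\top\Sigma u=\tau^2\|T(u^\top\Phi)\|_\pi^2$. Relevance and stability therefore give

$$
P\Sigma P\succeq P,\qquad Q\Sigma Q\preceq\kappa\operatorname{diag}\big((r/j)^2\mathbf 1_{j>r}\big).
$$

Writing $Pu=u-Qu$, we get $\|Pu\|^2\le2u^\top\Sigma u+2\kappa\|Qu\|^2$. That is, $\Sigma\succeq P/2-\kappa Q$. By Lemma 2(a), before every trial,

$$
\int x\,d\nu\ge\frac14-\frac18=\frac18,\qquad \int q\,d\nu\le\frac{\kappa r^2}{N}\le\kappa H.
$$

Let $\mathcal G=\{z:BHx\ge800(H+q)\}$. Outside $\mathcal G$ we have $x\le(800/B)(1+q/H)$, and this bound integrates to at most $1/16$. Hence $\int_{\mathcal G}x\,d\nu\ge1/16$.

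Fix $z\in\mathcal G$. Then $800\sqrt r\le S\le\Delta$, so $800\Delta/S\in[1,\Delta/\sqrt r]$. It follows that

$$
\Pr(m\ge800\Delta/S)\ge\frac{S}{1600\Delta}.
$$

Given such an $m$, Lemmas 3 and 4 show that, with probability at least $1/2$, $z$ is kept and $e=\hat\gamma-\gamma_z$ has $\|e\|^2\le1/(2B)$. In that case, using $x\ge800/B$,

$$
x(\hat\gamma)\ge x/2-\|e\|^2\ge x/4,\qquad H+y(\hat\gamma)\le H+2y+2\|e\|^2\le2S.
$$

By Lemma 2(b), $\Psi$ then falls by a fraction at least $x/(8S)$. It never increases in any trial. The expected fractional decrease per trial is therefore at least

$$
\frac12\int_{\mathcal G}\frac{S}{1600\Delta}\cdot\frac{x}{8S}\,d\mu\ \ge\ \frac{c\sigma^2}{\rho\tau^2\Delta}\ \ge\ g:=\frac{c'}{\rho\tau^2\sqrt r}.
$$

The unknown strength $S$ has cancelled. The potential starts at $r$ and exceeds $1/4$ while the search runs. By Markov's inequality, the search is still running after $t$ trials with probability at most $4r(1-g)^t$. This is at most $n^{-5}$ for $t_0=\lceil6L/g\rceil$. By (4), $t_0\le Cn/L^8$.

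**(Part II) Number of instruments kept.** Except with probability $3n^{-4}$, all of the first $t_0$ trials are accurate and all their measurements have $\|e\|^2\le1/(2B)$. On this event, $S(e)\le(BH+1)\|e\|^2\le H$. Lemma 3(a) then gives, for each kept instrument,

$$
S(\hat\gamma)\ge S/2-H\ge15H+16q,\qquad q(\hat\gamma)\le2q+H.
$$

Hence $S(\hat\gamma)\ge7(H+q(\hat\gamma))$. There are two cases.

- If $y(\hat\gamma)\ge2(H+q(\hat\gamma))$, then $\mathcal D(V)$ at least doubles, by Lemma 2(c). Lemma 1 gives $\|V\|\le n^3$ throughout, so this happens at most $5NL$ times.
- Otherwise, $BHx(\hat\gamma)\ge5(H+q(\hat\gamma))\ge H+y(\hat\gamma)$. By Lemma 2(b), $\Psi$ is multiplied by at most $1-1/(BH)$. This happens at most $BH\log(4r)+1$ times.

At most $K$ instruments are kept in total.

**(Part III) Number of units used.** The screening sizes $m$ are independent, have mean at most $2L$, and are bounded by $C\sigma^2$. By a Chernoff bound, the first $t_0$ of them sum to at most $CL(t_0+\sigma^2)$, except with probability $n^{-5}$. Screening then uses at most $CL^2(t_0+\sigma^2)\le Cn/L^6$ units. Step 3 uses at most $KM\le C(n/L^3+NL)\le Cn/L^3$ units. The total is below $n/L^2$ for large $n$, and the failure probabilities sum to less than $n^{-3}$. ∎

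## C Estimation Error

**Proof of Theorem 1.** Eligible resolutions satisfy $r\le n^{2/5}$, so there are at most $(1+0.4\log_2n)^2\le L^2/2$ searches. Together they use at most $n/2$ units. The fresh sample uses $O(n/L^2)$ more, so the budget is respected.

If no resolution finishes, the error bound in (i) holds because $\|f\|\le1$. Otherwise, write $r=\hat r$ in Parts I and II.

**(Part I) The reconstruction matrices.** Since $\operatorname{tr}G_k^p\le k/4$, the subspace $\mathcal S_k$ has codimension less than $k$ in the range of $P$. In particular, $\mathcal S_1$ is the whole range. Adding codimensions gives

$$
\sum_k\Pi_k=P,\qquad \operatorname{rank}\Pi_k\le4k.
$$

As $p\ge2$, we have $4^{-1/p}\le1-1/p$, so $\|(P-G_k)^+\|\le p$. Also $V_k^{-1}\hat\Gamma_k^\top\hat\Gamma_kV_k^{-1}\preceq I$. Therefore

$$
\|R_k\|\le p,\qquad \|R_k\|_F^2\le4kp^2. \tag{6}
$$

Expanding $PV_k^{-1}V_k=P$ gives $PV_k^{-1}\hat\Gamma_k^\top\hat\Gamma_k=P-G_k-8\kappa PV_k^{-1}Q$. The range of $\Pi_k$ lies in $\mathcal S_k$, so

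$$
R_k\hat\Gamma_k=\Pi_k-E_k,\qquad E_k=8\kappa\,\Pi_k(P-G_k)^+PV_k^{-1}Q.
$$

The matrices $E_k$ have mutually orthogonal ranges and norms at most $8\kappa p$. Their sum $E$ therefore satisfies $\|E\|^2\le CL^3$ and $EP=0$.

**(Part II) Error decomposition.** With probability at least $1-n^{-4}$, Lemma 4(b) holds for all searches. On this event,

$$
\sum_kR_k\tilde\Gamma_k=P-E+F,\qquad \|F\|\le\sum_kp\,\|\tilde\Gamma_k-\hat\Gamma_k\|\le CL^{-1/2}\le\tfrac12.
$$

The system (3) is then invertible on the range of $P$, with inverse of norm at most 2.

Write $\tilde Y_k=\tilde\Gamma_k\theta+\tilde U_k+b_k$. Here $\tilde U_k$ collects the scaled averages of $U$, and $b_k$ those of $f-\theta^\top\Phi$. With $\zeta=\sum_kR_k\tilde U_k$, equation (3) becomes

$$
(P+FP)(\hat\theta-P\theta)=(F-E)Q\theta+\zeta+\sum_kR_kb_k.
$$

By Lemma 1, the first term on the right has squared norm at most $CL^3r^{-2s}$. Also $\|b_k\|^2\le CK\sigma^2/(Hn^2)\le Cr^{-2s}/n$, so the last term has squared norm at most $Cr^{-2s}$. Finally, $\sum_{j>r}f_j^2\le r^{-2s}$. Hence

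$$
\|\hat f-f\|^2\le CL^3\hat r^{-2s}+C\|\zeta\|^2. \tag{7}
$$

Given the search data, the entries of all the $\tilde U_k$ are independent and centered. By (5), those of $\tilde U_k$ have variance at most $\kappa\sigma^2/(MH)\le2\kappa/(kr^{2s}L^5)$. Combining this with (6),

$$
\mathbb E\big[\|\zeta\|^2\mid\text{search data}\big]\le CL^{-2}\hat r^{-2s}. \tag{8}
$$

**(Part III) Conclusion.** Claim (i) follows from (7), (8) and Markov's inequality. For (ii), let $r$ again be the resolution in (4). Proposition 1 and a union bound over $k$ give $\Pr(\hat r\ge r)\ge1-n^{-2}$. Now take expectations in (7). On the exceptional events the loss is at most 4, and their probability is $O(n^{-2})=O(r^{-2s})$. ∎

**Proof of the upper bounds in Theorem 2.** Let $t=2s+2\alpha^\ast+1=\max\{2s+2\alpha+1,\,2\beta+1/2\}$. Choose the largest resolution with $2\kappa^3L^9r^t\le n$. Then (4) holds throughout $\mathcal P$, and $r\asymp(n/L^9)^{1/t}$. Since $2s<t$, Theorem 1 bounds the risk by $CL^{12}n^{-2s/t}$. An oracle can run SIA with a good policy in place of $\mu$. Then $\rho=1$, and the same calculation applies with $t=2s+2\alpha+1$. ∎

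## D Lower Bounds

In this appendix $s>0$ is arbitrary, and symbols introduced in Section 3 are reused with new meanings. We fix a level $\ell_\ast$, chosen in Section D.4, and write $r=r_{\ell_\ast}$ and $d=|I_{\ell_\ast}|\in[r/2,r]$. In every case, $r$ grows at least as fast as a positive power of $n$.

### D.1 The Hard Instances

For $\ell\ge1$, let $\lambda_\ell=r_\ell^{-\alpha}/(2C_\varphi)$ and $\varepsilon_\ell=c_0r_\ell^{-2(\beta-\alpha)}$. Choose $c_0>0$ so that $\sum_\ell\varepsilon_\ell\le1/4$. Under a *null* instrument, $A$ is uniform. Under an instrument of *type* $(\ell,\xi)$, with $\xi\in\{\pm1\}^{I_\ell}$, $A$ has density $1+g_\xi$, where

$$
g_\xi=\lambda_\ell\sum_{j\in I_\ell}\xi_j\varphi_j,\qquad \|g_\xi\|_\infty\le\eta_\ell:=\tfrac12r_\ell^{1/2-\alpha}\le\tfrac12.
$$

Given $z$, let $Y\sim\mathcal N(Tf(z),1)$ independently of $A$. Then $\mathbb E_z[U]=0$, and $\mathbb E_z[U^2]\le5/2$ whenever $\|f\|\le1$. Write $\lambda,\varepsilon,\eta$ for the values at level $\ell_\ast$.

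Inside $[1/2,1]$, give each level $\ell\ne\ell_\ast$ an interval of length $\varepsilon_\ell$, divided equally among its types. The rest of $[1/2,1]$, of length at least $1/4$, is null. Divide $[0,1/2)$ into equal *cells*. Independently, each cell is *active* with probability $\varepsilon$ and null otherwise. An active cell has type $(\ell_\ast,\xi)$ with $\xi$ uniform. Independently of the cells, let

$$
f=\sum_{j\in I_{\ell_\ast}}\theta_j\varphi_j,\qquad \theta\sim\mathcal N(0,\delta^2I_d),\qquad \delta^2=\frac{r^{-2s}}{2d}.
$$

**Lemma 5.** *If the number of cells is large enough as a function of $r$, this random instance lies in $\mathcal P$ and satisfies $\|\theta\|\le r^{-s}$, with probability $1-o(1)$ as $r\to\infty$.*

*Proof.* We have $\Pr(\|\theta\|>r^{-s})=\Pr(\chi^2_d>2d)\to0$, and $\|\theta\|\le r^{-s}$ implies Assumption 1(c). By the law of large numbers, we may also assume that the active cells have total length at least $\varepsilon/4$, and that their average of $\xi\xi^\top$ is at least $I/2$.

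Fix a resolution $r_\ell$. For $1\le i\le\ell$, let $\pi$ spread mass $\omega_i=\frac18(r_i/r_\ell)^{2\alpha}$ uniformly over the instruments of level $i$. These masses sum to at most $1/4$. Spread the remaining mass uniformly over the null part of $[1/2,1]$. Then

$$
\frac{d\pi}{d\mu}\le\max\Big\{4,\ \max_{i\le\ell}\frac{4\omega_i}{\varepsilon_i}\Big\}\le Cr_\ell^{2(\beta-\alpha)}.
$$

Let $h$ lie in the span of $\varphi_1,\dots,\varphi_{r_\ell}$. Using $(u+v)^2\ge v^2/2-u^2$,

$$
\|Th\|_\pi^2\ge\tfrac34h_1^2+\sum_{i\le\ell}\omega_i\Big(\tfrac14\lambda_i^2\sum_{j\in I_i}h_j^2-h_1^2\Big)\ge cr_\ell^{-2\alpha}\|h\|^2.
$$

If $h$ is orthogonal to that span, then $\|Th\|_\pi=0$. Thus $\pi$ is good with the required parameters once $\kappa$ is large enough. ∎

### D.2 Reduction to Counting

Let $n_\ast=1/(2\delta^2\lambda^2)\asymp r^{2s+2\alpha+1}$. Let $\mathcal F$ be the event that, after removing some set of at most $d/2$ active cells, the remaining active cells received at most $n_\ast$ units in total.

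**Lemma 6.** *If a design has $\Pr(\mathcal F)\ge1/2$ under this prior, then for large $r$ every estimator has worst-case risk at least $cr^{-2s}$ over $\mathcal P$.*

*Proof.* Condition on the cell types and the data. The assignment probabilities and treatment densities in the likelihood do not involve $\theta$. Outside the active cells, $Tf=0$. The posterior of $\theta$ is therefore Gaussian, with covariance

$$
(\delta^{-2}I+\mathcal J)^{-1},\qquad \mathcal J=\lambda^2\sum_t\xi_t\xi_t^\top,
$$

where the sum runs over units assigned to active cells.

On $\mathcal F$, choose orthonormal vectors $u_1,\dots,u_{d'}$, with $d'\ge d/2$, orthogonal to the sign vectors of the removed cells. Then $\sum_iu_i^\top\mathcal Ju_i\le\lambda^2dn_\ast=d/(2\delta^2)$. Two applications of Cauchy–Schwarz give

$$
\operatorname{tr}(\delta^{-2}I+\mathcal J)^{-1}\ge\sum_{i\le d'}\frac1{\delta^{-2}+u_i^\top\mathcal Ju_i}\ge\frac{\delta^2d'^2}{d'+d/2}\ge\frac{\delta^2d}4.
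$$

So the Bayes risk is at least $r^{-2s}/16$.

Given any estimator, take its coefficients on $I_{\ell_\ast}$ and project them onto the ball of radius $r^{-s}$. On the event in Lemma 5, this does not increase the loss. By Cauchy–Schwarz, the complementary event contributes $o(r^{-2s})$ to the Bayes risk of the projected estimator. ∎

### D.3 Active Cells Are Hard to Recognize

Let $q=\lceil2L\rceil+2$ and

$$
m=\Big\lfloor\frac1{4q^{3/2}\lambda\eta}\Big\rfloor\asymp\frac{r^{2\alpha-1/2}}{L^{3/2}}.
$$

Since $\alpha>1/2$, we have $q\eta\le1$ and $m\ge1$ for large $n$. Fix $\theta$ with $\|\theta\|\le1$. Let $\mathbb P_0$ be the law of $m$ observations from a null cell. Let $\mathbb P_1$ be their law from an active cell, averaged over $\xi$.

**Lemma 7.** *Every event $\mathcal E$ satisfies $\mathbb P_1(\mathcal E)\le e\,\mathbb P_0(\mathcal E)+n^{-2}$.*

*Proof.* Let $\Lambda=d\mathbb P_1/d\mathbb P_0$. Take independent uniform sign vectors $\xi^1,\dots,\xi^q$, and put

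$$
t_i=\lambda\,\theta^\top\xi^i,\qquad 1+\Xi=\int\prod_{i\le q}(1+g_{\xi^i}).
$$

Integrating over the observations gives

$$
\mathbb E_0\Lambda^q=\mathbb E\Big[(1+\Xi)^me^{m\sum_{i<i'}t_it_{i'}}\Big]\le\big(\mathbb Ee^{2m\Xi}\big)^{1/2}\big(\mathbb Ee^{m(\sum_it_i)^2}\big)^{1/2}.
$$

For the first factor, use $\int g_{\xi^i}=0$ to telescope:

$$
\Xi=\sum_{i\le q}\langle g_{\xi^i},h^{(i)}\rangle,\qquad h^{(i)}=\prod_{i'<i}(1+g_{\xi^{i'}})-1.
$$

Here $\|h^{(i)}\|_\infty\le e^{q\eta}-1\le2q\eta$. Given the earlier sign vectors, the $i$th term is a Rademacher sum. By Bessel's inequality, its coefficient vector has norm at most $2q\lambda\eta$. Therefore

$$
\mathbb Ee^{2m\Xi}\le\exp(8m^2q^3\lambda^2\eta^2)\le e^{1/2}.
$$

For the second factor, $\sum_it_i$ is a Rademacher sum with variance at most $q\lambda^2$. Since $\lambda\le\eta$, we have $mq\lambda^2\le1/4$. Hence $\mathbb Ee^{m(\sum_it_i)^2}\le(1-2mq\lambda^2)^{-1/2}\le\sqrt2$.

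It follows that $\mathbb E_0\Lambda^q\le2$. Splitting on the event $\{\Lambda>e\}$ gives $\mathbb P_1(\mathcal E)\le e\,\mathbb P_0(\mathcal E)+2e^{1-q}$, and $2e^{1-q}\le n^{-2}$. ∎

**Lemma 8.** *Consider any adaptive design that does not know the first stage, and let $N_i$ be the number of units it assigns to cell $i$. Conditionally on any $\theta$ with $\|\theta\|\le1$,*

$$
\mathbb E\,\#\{i\text{ active}:N_i>m\}\le\frac{4\varepsilon n}m+\frac1n,\qquad \mathbb E\sum_{i\text{ active}}\min\{N_i,m\}\le4\varepsilon n+1.
$$

*Proof.* Generate in advance a sequence of observations for each cell. Fix $i$, and condition on all randomness except the type and sequence of cell $i$. This determines whether $N_i\ge1$. For $0\le j\le m$, the event $\{N_i>j\}$ then depends only on the first $m$ observations of cell $i$. Apply Lemma 7 and remove the conditioning:

$$
\begin{aligned}
\Pr(i\text{ active},\,N_i>j)&\le e\varepsilon\Pr(N_i>j\mid i\text{ null})+n^{-2}\Pr(N_i\ge1)\\
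&\le4\varepsilon\Pr(N_i>j)+n^{-2}\Pr(N_i\ge1).
\end{aligned}
$$

The second line uses $e/(1-\varepsilon)\le4$. Recall that $\sum_iN_i\le n$. Summing over $i$ with $j=m$ proves the first claim. Summing over $i$ and $0\le j<\min\{m,n\}$ proves the second. ∎

### D.4 Proof of the Lower Bounds in Theorem 2

In each part we take the smallest resolution satisfying the stated inequality, with $C$ sufficiently large, and apply Lemma 6.

**(Part I) Oracle designs.** Take $r^{2s+2\alpha+1}\ge Cn$. Then $n\le n_\ast$, so $\mathcal F$ always holds. Lemma 6 conditions on the cell types, so it applies even when the first stage is known. This gives $\mathcal L_n^{\rm oracle}\ge c\,\psi_n(\alpha)$. It also proves the adaptive lower bound when $\alpha^\ast=\alpha$.

**(Part II) Static designs.** Take $r^{2s+2\beta+1}\ge Cn$. The assignments are independent of the cell types, so the expected number of units in active cells is at most $\varepsilon n\le n_\ast/2$. Markov's inequality gives $\Pr(\mathcal F)\ge1/2$. Hence $\mathcal L_n^{\rm static}\ge c\,\psi_n(\beta)$.

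**(Part III) Adaptive designs with $\alpha^\ast>\alpha$.** Take $r^{2\beta+1/2}\ge CnL^{3/2}$. In the definition of $\mathcal F$, remove the active cells with $N_i>m$. For $\|\theta\|\le1$, Lemma 8 and Markov's inequality give

$$
\Pr(\mathcal F^c\mid\theta)\le\frac{8\varepsilon n}{md}+\frac2{nd}+\frac{4\varepsilon n+1}{n_\ast}.
$$

The first term is of order $nL^{3/2}r^{-2\beta-1/2}$, so it is at most $1/8$ by the choice of $C$. The other terms tend to zero, because $\varepsilon n/n_\ast\asymp nr^{-2s-2\beta-1}$. Thus $\Pr(\mathcal F)\ge1/2$ for large $n$, and

$$
\mathcal L_n^{\rm adaptive}\ge c\,(nL^{3/2})^{-2s/(2\beta+1/2)}\ge cL^{-3/2}\psi_n(\alpha^\ast).
$$

The last step uses $2\beta+1/2=2s+2\alpha^\ast+1>2s$. ∎
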